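# From Virials to Barriers: Exact Conditions for Safety in a Class of Underactuated Mechanical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods for turning a configuration constraint on an underactuated mechanical system into a control barrier function (CBF) rest on sufficient conditions. We give a necessary and sufficient one. It applies to accessible systems with unbounded forces whose actuated distribution is bracket generating and whose unactuated distribution is spanned by one vector field. Over any connected open set of configurations, a smooth CBF with nonempty compact safe set exists if and only if there is no *virial field*. This is a nonzero, possibly discontinuous, unactuated vector field that is monotone for the kinetic energy metric and along which the potential does not increase. We also determine the union of all such safe sets. Under the same rank conditions, an analogous alternative holds for several unactuated directions when they are symmetries of the kinetic energy. Finally, we drop the rank conditions and consider one unactuated direction and a compact constraint of relative degree two on its boundary. Every interior state can then be kept safe forever if and only if a Riccati inequality has no nonzero bounded solution. We apply the results to a satellite with two torques.

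## I. Introduction

Safety requirements for robots are usually constraints on the configuration. To enforce one with a control barrier function [1], it must first be lifted to a safe set of positions and velocities. For an underactuated system, it is often unclear whether any such set exists.

De Sa, Ong and Ames [2] constructed a lift on Riemannian manifolds when the constraint is constant along all unactuated directions. They asked for broader underactuation conditions and for the role of symmetry. Other constructions assume relative degree two [3], [4] or a quadrotor-like structure [5]. In the opposite direction, [6] gives necessary conditions based on the topology of a given safe set. These results do not decide whether a given constraint admits a CBF. Moreover, the safe sets of [2]–[4] leave some velocities unbounded, and safety filters can produce unbounded trajectories [7]. Example 1 below shows that a valid CBF can certify states that no controller keeps safe for all time.

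Our starting point is the virial identity. If $X$ is a smooth unactuated vector field, then for every control force,

$$\tfrac{d}{dt}\langle X,\dot q\rangle=\langle\nabla_{\dot q}X,\dot q\rangle-dV(X).$$

If both terms on the right are always nonnegative, this momentum can never be removed. We show that, for a large class of systems, this is the only obstruction to a compact safe set. All results allow unbounded forces. Our contributions are the following.

1. For one unactuated direction, assuming accessibility and a bracket-generating actuated distribution, we prove that a CBF with compact safe set exists exactly when no virial field does. We also identify every state that such CBFs can certify (Theorem 1). The allowed configurations may form any connected open set.
2. Under the same rank conditions, we prove the corresponding alternative for any number of unactuated Killing fields (Theorem 2).
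3. For one unactuated direction and a compact constraint of relative degree two on its boundary, we characterize when all interior states can be kept safe forever (Theorem 3). This needs no rank conditions and covers systems with two degrees of freedom.

Several ingredients are classical. The quadratic effect of actuated velocities on unactuated momenta underlies controllability and stopping results [8]–[11]. The momentum equation along a curve comes from the theory of virtual constraints [12], [13]. Monotone vector fields on manifolds are studied in [14], and we build ours in the manner of Mañé's action potential [15]. Growing a safe set backward from a stable one is the idea behind LQR-trees [16] and backup CBFs [17]. To our knowledge, the three characterizations are new.

Section II fixes notation, and Section III obtains CBFs from reachability. Section IV proves the virial alternative. Section V treats safety for all time, and Section VI gives applications.

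## II. Preliminaries

### A. Mechanics on Riemannian Manifolds

Objects are smooth unless stated otherwise. A simple mechanical control system $\Sigma=(Q,g,V,\mathcal F)$ consists of an $n$-manifold, a metric $g=\langle\cdot,\cdot\rangle$, a potential, and a codistribution of rank $m$ [8]. A *motion* is a solution of

$$\nabla_{\dot q}\dot q=-\operatorname{grad}V+F^\sharp,\qquad F(t)\in\mathcal F_{q(t)},\tag{1}$$

with $F$ piecewise smooth. The actuated and unactuated distributions are $\mathcal A=\mathcal F^\sharp$ and $\mathcal U=\mathcal A^\perp$. Curves tangent to $\mathcal A$ are *horizontal*. Fixing finitely many sections that span $\mathcal F$ makes (1) a control-affine system on $TQ$, with state $x$ and input $u$.

We use two rank conditions and their standard consequences [18].

- $\mathcal A$ is *bracket generating* if its sections and their iterated brackets span $TQ$. By Chow's theorem, any two points of a connected open set are then joined within it by a concatenation of flows of sections of $\mathcal A$. The endpoint can be taken to have full rank as a function of the flow times.
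- $\Sigma$ is *accessible* if its drift and input fields generate a Lie algebra of full rank at every state. By Krener's theorem, each state then starts a motion with piecewise constant input, staying in any given neighborhood, whose endpoint has full rank as a function of the durations. The same holds in reverse time.

The allowed configurations form a nonempty connected open set $\Omega\subseteq Q$. All steering takes place within $\Omega$. We write $x\rightsquigarrow y$ if $x$ can be steered arbitrarily close to $y$. This relation is transitive, by continuous dependence on initial conditions.

A *trap* is a relatively closed subset of $T\Omega$ that no motion in $\Omega$ leaves. Each set $\{y:x\rightsquigarrow y\}$ is a trap. We will also use that a closed set that is forward invariant for two vector fields is forward invariant for their sum, by the Lie–Trotter formula.

### B. Control Barrier Functions

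As in [2], $h\in C^\infty(TQ)$ is a CBF with safe set $\mathcal C=\{h\ge0\}$ if, for some locally Lipschitz $\alpha\in\mathcal K^e_\infty$,

$$\sup_{F\in\mathcal F_q}\dot h(v_q,F)>-\alpha(h(v_q))\qquad\text{for all }v_q\in\mathcal C.$$

This guarantees safety only for as long as the closed-loop solution exists.

**Example 1.** Consider a unit mass in the punctured plane, with polar coordinates $(r,\varphi)$, $V=0$, and $\mathcal F=\operatorname{span}(dr-\epsilon r\,d\varphi)$. Let $h_0=1-(r-2)^2$. For $\epsilon=0$, the hypothesis of [2] holds. For every $\epsilon$, the backstepping function

$$h=h_0-\tfrac12(\dot r+r-2)^2$$

is a CBF. Indeed, the force assigns $\ddot r$, and $\dot h=2(r-2)^2>-h$ wherever $\dot r=2-r$.

Now let $\epsilon>0$. The field $X=\epsilon r\partial_r+\partial_\varphi$ is unactuated. While $h_0\ge0$, its momentum $P=\langle X,\dot q\rangle$ satisfies

$$\dot P=\epsilon\|\dot q\|^2\ge\frac{\epsilon P^2}{9(1+\epsilon^2)}.$$

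The states with $r=2$, $\dot r=0$ and $\dot\varphi>0$ lie in $\mathcal C$ and have $P>0$. Every motion from them violates the constraint or blows up in finite time.

**Definition 1.** A *certificate* is a nonempty compact subset of $T\Omega$ that is the safe set of a CBF. The *certifiable set* $\mathcal S$ is the union of all certificates.

Equivalently, a nonempty compact set $\{h\ge0\}\subset T\Omega$ is a certificate if some smooth feedback gives $\dot h>0$ on $\{h=0\}$. One direction uses a partition of unity, and the other a steep linear $\alpha$. A certificate thus provides safety for all time, with bounded force, and tolerates small disturbances.

We may take $h$ to be a negative constant outside a small compact neighborhood of $\mathcal C$. Then $\{h\ge-c\}$ is a certificate for small $c>0$, so $\mathcal S$ is open.

## III. Control Barrier Functions from Reachability

We first show how to enlarge a certificate, and then how to find one.

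**Lemma 1.** *Let $\mathcal C$ be a certificate, and let $\mu$ be a finite Borel measure carried by the states that can be steered into $\operatorname{int}\mathcal C$. For every $\varepsilon>0$, there is a certificate $\mathcal C'\supseteq\mathcal C$ with $\mu(T\Omega\setminus\mathcal C')<\varepsilon$.*

*Proof.* Let $Y_0$ be a closed-loop field with $Y_0h>0$ on a compact collar $\{-c_0\le h\le0\}$. Suppose first that $\mu$-almost every state reaches $\mathcal C$ along one smooth closed-loop field $Y_1$.

Apply Sard's theorem to $h$ along each trajectory, and then Fubini's theorem. This gives $c\in(0,c_0)$ such that, for $\mu$-almost every state with $h<-c$, the trajectory first meets $\{h=-c\}$ at a point where $Y_1h>0$.

Let $Y=\chi Y_0+(1-\chi)Y_1$, where $0\le\chi\le1$, $\chi=1$ on $\{h\ge-c\}$, and $\chi=0$ on $\{h\le-c-\delta\}$. This is a closed-loop field because the system is control-affine. Both $Y_0h$ and $Y_1h$ are positive near each of the hitting points. Each of these states therefore reaches $\{h\ge-c\}$ along $Y$ once $\delta$ is small. Fix $\delta$ so that this fails on a set of measure less than $\varepsilon/2$.

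Multiply $Y$ by a positive function to make it complete on $T\Omega$, and let $\psi_t$ be the resulting flow. The sets $\{h\circ\psi_t\ge-c\}$ are compact and increase with $t$, and $Y$ points strictly into them. For large $t$, one of them is the required certificate.

In general, a state that can be steered into $\operatorname{int}\mathcal C$ can be steered there by a piecewise constant input with rational values and durations. Finitely many such inputs serve all states outside a set of measure less than $\varepsilon/2$. For each input in turn, apply the special case to its constant pieces, from last to first. At each stage use the image, under the preceding pieces, of the remaining part of $\mu$ that this input serves. The certificates only grow, and the finitely many losses can be made to total less than $\varepsilon/2$. ∎

Taking $\mu$ to be a point mass shows that $T\Omega\setminus\mathcal S$ is a trap.

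A *cycle* is an embedded closed curve in $T\Omega$ that is an exponentially stable periodic orbit for some smooth feedback.

**Lemma 2.** *Let $\Sigma$ be accessible with $m\ge2$. Let $\mathcal O\subseteq T\Omega$ be nonempty and open, with $x\rightsquigarrow y$ for all $x,y\in\mathcal O$. Then some cycle meets $\mathcal O$.*

*Proof.* **Step 1: a regular closed motion.** Fix $x_0\in\mathcal O$ and take a full-rank motion from $x_0$ inside $\mathcal O$. By Krener's theorem in reverse time, a nonempty open subset of $\mathcal O$ can be steered exactly to $x_0$. We can therefore continue the motion to a closed one, of duration $T$.

Let $\dot\xi=A(t)\xi+B(t)\eta$ be its linearization, with transition matrix $\Phi$ and reachable subspace $W$ at time $T$. The vectors $\Phi(T,t)\dot x(t)$ are all congruent modulo $W$, since their derivatives and jumps lie in $W$. They include the derivatives of the endpoint with respect to the durations. Hence

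$$W+\mathbb R\,\dot x(T)=T_{x_0}(TQ).\tag{2}$$

Rescale time to $[0,1]$. By (2), the endpoint is a submersive function of $(u,T)\in L^2\times\mathbb R$ at this motion. Approximate $u$ by a smooth periodic input, and correct the endpoint using $T$ and finitely many smooth periodic inputs. This gives a smooth periodic motion through $x_0$ that still satisfies (2).

**Step 2: embedding.** Variations of this motion solve $\dot\xi=A\xi+B\eta+\vartheta\dot x$, where $\vartheta$ is the relative change of period. By (2), a smooth periodic approximate solution with residual $O(\epsilon)$ in $L^1$ can be made exact by uniformly $O(\epsilon)$ changes in $\xi,\eta,\vartheta$. By the implicit function theorem, any finite collection of exact solutions is tangent to a smooth family $x_a$ of periodic motions.

Let $b$ be a column of $B$, and put $b_1=Ab-\dot b$. Up to positive constants, $b$ is the vertical lift of an actuated vector, and $b_1$ projects to that vector. Let $\phi$ be a bump function of width $\epsilon$ that equals one near a time $t_2$. With $\eta$ acting in the chosen input channel, the pairs

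$$(\xi,\eta)=(0,\phi),\qquad(\phi b,\dot\phi),\qquad(\dot\phi b+\phi b_1,\ddot\phi)$$

have residual $O(\epsilon)$ in $L^1$. As $b$ ranges over the columns, the first type varies $\dot x(t_2)$ in $m\ge2$ independent directions. The other two vary $x(t_2)$ in $2m\ge4$ independent directions, and change $x(t_1)$ by only $O(\epsilon)$ for fixed $t_1\ne t_2$.

By compactness, there is a finite-dimensional family for which $a\mapsto\dot x_a(t)$ has rank at least two wherever it vanishes. Its zeros $(a,t)$ lie locally in submanifolds of codimension two, so they project to a null set of parameters. We may thus assume that $x$ is immersed.

For nearby curves, self-intersections can then occur only on a compact set of pairs $t_1\ne t_2$. Choose a second family for which $a\mapsto x_a(t_1)-x_a(t_2)$, in local coordinates, has rank at least three wherever it vanishes. The same dimension count shows that almost every small parameter gives an embedded curve. It meets $\mathcal O$ and satisfies (2).

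**Step 3: stabilization.** Extend the input along this curve to a smooth feedback. Condition (2) says that the transverse linearization is controllable over one period. A periodic linear feedback on the transverse coordinates therefore makes the orbit exponentially stable; see [19]. ∎

Let $\mathcal S_0$ be the set of states $x$ such that $x\rightsquigarrow y$ for some $y$ on a cycle. In the setting of Lemma 2, every state that can be steered into $\mathcal O$ belongs to $\mathcal S_0$.

**Corollary 1.** *We have $\mathcal S_0\subseteq\mathcal S$. For every finite Borel measure $\mu$ on $\mathcal S_0$ and every $\varepsilon>0$, some certificate $\mathcal C$ has $\mu(\mathcal S_0\setminus\mathcal C)<\varepsilon$.*

*Proof.* Sublevel sets of a Lyapunov function [20] give arbitrarily small certificates around a cycle. The states that can be steered arbitrarily close to a given cycle form an open set, and cycles that intersect give the same set. Hence finitely many disjoint cycles account for all of $\mathcal S_0$ except a set of measure less than $\varepsilon/2$. A union of disjoint certificates around them is a certificate, to which Lemma 1 applies. Point masses give the first claim. ∎

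## IV. The Virial Alternative

### A. Momentum Dynamics

Until Section IV-D, $\mathcal U$ is spanned on $\Omega$ by a unit vector field $Z$. Write $\dot q=pZ+w$ with $w\in\mathcal A$, and define

$$\sigma(w)=\langle\nabla_wZ,w\rangle,\qquad\beta(w)=\langle\nabla_ZZ,w\rangle,\qquad G=-dV(Z).$$

Equation (1) constrains only the $Z$-component of the acceleration. It is equivalent to

$$\dot q=pZ+w,\qquad\dot p=\sigma(w)+p\,\beta(w)+G.\tag{3}$$

We may treat $w$ as a piecewise smooth input. Indeed, its coefficients in spanning sections of $\mathcal A$ can be approximated boundedly in $L^1$ by smooth ones with any prescribed end values. Thus $\rightsquigarrow$, traps, $\mathcal S$ and $\mathcal S_0$ depend only on $(q,p)$.

**Definition 2.** A *positive curve* is a piecewise smooth curve $\gamma$ in $\Omega$ with $\langle Z,\gamma'\rangle>0$, parametrized so that $\langle Z,\gamma'\rangle=1$. Its *gain* $\Lambda$ and *work* $\Pi$ are

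$$\Lambda(s)=\int_0^s\langle\nabla_{\gamma'}Z,\gamma'\rangle,\qquad\Pi(s)=-\int_0^se^{-2\Lambda}G.$$

The input $w=p(\gamma'-Z)$ moves the system along $\gamma$, with $\dot s=p$ and

$$\tfrac{d}{dt}\big(pe^{-\Lambda}\big)=e^{-\Lambda}G,\qquad\tfrac12p^2e^{-2\Lambda}+\Pi=\text{const}.\tag{4}$$

Conversely, a solution of (3) with $p\ne0$ traverses a positive curve, forward or backward. Replacing $Z$ by $-Z$ reverses positive curves and changes the signs of $p$, $\sigma$, $G$ and total gains.

**Lemma 3.** *Let $\mathcal A$ be bracket generating and $K\subset\Omega$ compact. Any $q\in K$ is joined to any $q'\in K$ by a positive curve on which $\Lambda$ and $\Pi$ have bounds depending only on $K$. Hence there is $c>0$ such that, for large $|p|$, the state $(q,p)$ can be steered to some $(q',p')$ with $p'/p\ge c$.*

*Proof.* The points joined to $q'$ by a nonconstant positive curve form a nonempty open set. Join $q$ to that set by horizontal flows, and add a small positive multiple of $Z$ to their generators. This gives a positive curve from $q$ to $q'$. Nearby pairs are joined by $C^1$-close curves, so compactness gives the bounds. The last claim follows from (4), using a curve from $q'$ to $q$ when $p<0$. ∎

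**Lemma 4.** *Let $\mathcal A$ be bracket generating.*

1. *If $\sigma_q$ takes a positive value, then $(q,p)\rightsquigarrow(q,p')$ for all $p'>p$. If it takes a negative value, the same holds for all $p'<p$.*
2. *If $\sigma\ge0$ on $\Omega$ and $\sigma$ vanishes along a horizontal curve $c$ from $q$ to $q'$, then $(q,p)\rightsquigarrow(q',pe^{\int_c\beta})$.*
3. *If $\sigma\ge0$ and $\sigma\not\equiv0$ on $\Omega$, then $(q,p)\rightsquigarrow(q,p')$ for every $q\in\Omega$ and all $p'>p$.*

*Proof.* For (1), use $w=\lambda Y$, where $Y$ is a section of $\mathcal A$ and $\sigma_q(Y)$ has the desired sign. As $\lambda\to\infty$, the value $p'$ is reached in time $O(\lambda^{-2})$, with displacement $O(\lambda^{-1})$.

For the other items, let a time-dependent section $Y$ of $\mathcal A$ generate a horizontal curve. Running it at speed $\lambda$ gives, in rescaled time $r$,

$$\frac{dq}{dr}=Y+\frac p\lambda Z,\qquad\frac{dp}{dr}=\lambda\sigma(Y)+p\,\beta(Y)+\frac G\lambda.\tag{5}$$

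While $p$ is bounded, $q$ stays within $O(\lambda^{-1})$ of the curve. In (2), the nonnegative function $\sigma(Y)$ vanishes to second order on the curve. Thus $\lambda\sigma(Y)=O(\lambda^{-1})$, and the claim follows.

For (3), suppose first that $q$ is in the closure of $\{\sigma\ne0\}$. In any small ball about $q$, run horizontally to a point where $\sigma\ne0$, stopping if the momentum reaches $p'$. By (5), the momentum is bounded below uniformly in $\lambda$. So either it reaches $p'$ in the ball, or we arrive in $\{\sigma\ne0\}$ and apply (1). Shrinking the ball proves the claim.

For any other $q$, follow a horizontal curve to its first point in that closure. Raise the momentum there and return, using (2) in both directions. ∎

### B. Virial Fields

**Definition 3.** A vector field $X$ on $\Omega$, not necessarily continuous, is *monotone* if $\langle X,\dot c\rangle$ is nondecreasing along every geodesic $c$ in $\Omega$. A *virial field* is a monotone section of $\mathcal U$, not identically zero, with $dV(X)\le0$.

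For smooth $X$, monotonicity is the linear inequality $\mathcal L_Xg\ge0$.

**Lemma 5.** *Let $X=fZ$ be monotone, and put $P=fp$.*

1. *The function $fe^\Lambda$ is nondecreasing along positive curves.*
2. *If $f>0$, then along a solution of (3) on which $p\ne0$ and $G\ge0$, the momentum $P$ is nondecreasing and $\dot P\ge fG$ almost everywhere. This holds with any function in place of $G$.*
3. *If $\mathcal A$ is bracket generating and $X\not\equiv0$, then $f$ has a strict constant sign and $f\sigma\ge0$. On compact sets, $|f|$ is bounded above and away from zero.*

*Moreover, for bracket-generating $\mathcal A$, a monotone field with $f>0$ exists if and only if every closed positive curve has nonnegative total gain.*

*Proof.* A geodesic solves (3) with $G=0$. On a geodesic with $p>0$, equation (4) makes $p$ a constant multiple of $e^\Lambda$, which gives (1). Now inscribe fine geodesic polygons in any arc of a positive curve. They are positive, have the same endpoints as the arc, and their gains converge to its gain. This proves (1) in general.

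For (2), write $P=(fe^\Lambda)(pe^{-\Lambda})$. The first factor is positive. It is nondecreasing in time when $p>0$ and nonincreasing when $p<0$. Now apply (4) to the second factor.

The sign and the bounds in (3) follow from (1) and Lemma 3. If $f\sigma(w)<0$, then $P$ changes from positive to negative along the geodesic with initial velocity $w$, which is impossible.

Necessity in the last statement follows from (1). Conversely, fix $q_0$, and let $f(q)$ be the supremum of $e^{-\text{total gain}}$ over positive curves from $q_0$ to $q$. It is positive, and closing the curves with a fixed return curve shows that it is finite. By concatenation, $fe^\Lambda$ is nondecreasing along positive curves. By Lemma 3, $f$ is locally bounded.

Along a geodesic, $P$ is therefore nondecreasing while positive. It stays positive, because $p=P/f$ cannot approach zero in finite time within $\Omega$. Reversing the geodesic shows that if $P$ is negative at some time, it is negative and nondecreasing at all earlier times. Hence $fZ$ is monotone. ∎

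**Proposition 1.** *If $\mathcal A$ is bracket generating and a virial field exists, then $\mathcal S=\emptyset$.*

*Proof.* Orient $Z$ so that $f>0$. Then $\sigma\ge0$ and $G\ge0$. Suppose $\mathcal C$ is a certificate, and add the external force $\epsilon Z^\flat$ to its closed loop. We call this the *pushed* system. For small $\epsilon>0$, its solutions remain in $\mathcal C$ forever. They satisfy (3) with $G+\epsilon$ in place of $G$.

At a zero of $p$ we have $\dot p\ge\epsilon$, so $p$ vanishes at most once. Lemma 5 now gives $P\to\infty$, contradicting compactness. ∎

### C. The Certifiable Set

**Theorem 1.** *On a connected open set $\Omega$, suppose that $\mathcal U$ is spanned by a unit field $Z$, that $\mathcal A$ is bracket generating, and that $\Sigma$ is accessible. Then a certificate exists if and only if there is no virial field. More precisely:*

- **(a)** *If there is a virial field, then $\mathcal S=\emptyset$.*
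- **(b)** *If there is no nonzero monotone section of $\mathcal U$, then $\mathcal S=T\Omega$.*
- **(c)** *Otherwise, orient $Z$ along a nonzero monotone section. Then*
$$\mathcal S=\{p<k(q)\}\quad\text{for some }k:\Omega\to(-\infty,\infty].$$
*This set consists of the states that can be steered into $\mathcal T=\{p<0,\ G<0\}$. A state with $p>0$ belongs to it exactly when*
$$\tfrac12p^2<\sup_\gamma\int_\gamma e^{-2\Lambda}\,dV(Z)\,ds,\tag{6}$$
*where $\gamma$ ranges over positive curves starting at $q$.*

*In cases (b) and (c), for every finite Borel measure on $\mathcal S$ and every $\varepsilon>0$, one certificate contains all of $\mathcal S$ except a set of measure less than $\varepsilon$.*

*Proof.* Item (a) is Proposition 1, so assume there is no virial field. Bracket generation forces $m\ge2$, so Lemma 2 is available. In each case below we show that $\mathcal S=\mathcal S_0$. The final assertion then follows from Corollary 1.

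We will use the following *stalling property*. Suppose that $p>0$ and that $\Pi$ exceeds $p^2/2$ somewhere on a positive curve from $q$. Then some $(q,p')$ with $p'>p$ can be steered into $\mathcal T$. To see this, choose $p'^2/2$ to be a regular value attained by $\Pi$. By (4), the motion stalls at a point where $G<0$, and coasting with $w=0$ takes it into $\mathcal T$.

Up to the sign of $Z$, there are five cases.

**Case I: $\sigma$ takes both signs on $\Omega$.** By Lemma 5, there is no nonzero monotone section. Let $O_\pm$ be the open sets on which $\pm\sigma$ takes a positive value, and fix $q_\pm\in O_\pm$.

From any state, run along a horizontal curve toward $q_-$ as in (5). Given a large $M$, take $\lambda$ large. Either $|p|$ reaches $M$ on the way, or we arrive in $O_-$, where Lemma 4(1) makes $|p|\ge M$. Thus arbitrarily large momenta are reached over a fixed compact set.

If arbitrarily negative momenta are reached, transfer them to $q_+$ by Lemma 3 and make them large and positive by Lemma 4(1). Large positive momenta can be transferred to $q_-$ and lowered to any value. Hence every state can be steered arbitrarily close to every state over $O_-$. Lemma 2 with $\mathcal O=TO_-$ gives $\mathcal S_0=T\Omega$.

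**Case II: $\sigma\ge0$, $\sigma\not\equiv0$, and some closed positive curve has negative gain.** Again there is no nonzero monotone section. Fix a small ball $O$. By Lemma 3, any two points of $O$ are joined by a positive curve with uniformly bounded $\Lambda$ and $\Pi$. Inserting a fixed large number of turns of the closed curve, we can also arrange $e^{2\Lambda}\le1/4$ at the end.

By (4), there is $M$ such that these curves take any momentum $p>M$ into $(0,p/\sqrt2)$. Repeat them until the momentum is below a given target value, and then raise it by Lemma 4(3). This shows that Lemma 2 applies to $\mathcal O=\{q\in O,\ p>M\}$. Every state can be steered into $\mathcal O$ by Lemmas 4(3) and 3, so $\mathcal S_0=T\Omega$.

**Case III: $\sigma\ge0$, $\sigma\not\equiv0$, and all closed positive curves have nonnegative gain.** There is a monotone field $fZ$ with $f>0$. It is not virial, so $G<0$ somewhere.

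We first show that $\mathcal T\subseteq\mathcal S_0$. Let $G(q_0)<0$, and take a small ball $O$ about $q_0$ on which $G$ is bounded away from zero. By Lemma 4(3), every trap is forward invariant for nonnegative multiples of $\partial_p$. For a small section $Y$ of $\mathcal A$, we have $\sigma(Y)+G<0$ on $O$. Adding $-(\sigma(Y)+G)\partial_p$ to (3) with $w=Y$ shows that, over $O$, traps are invariant for

$$\dot q=pZ+Y,\qquad\dot p=p\,\beta(Y).$$

By Chow's theorem, $(q,0)\rightsquigarrow(q',0)$ for all $q,q'\in O$.

Each state near $(q_0,0)$ is related by $\rightsquigarrow$ to and from $O\times\{0\}$. In one direction we raise $p$, and in the other we coast, with $\dot p=G<0$. Lemma 2 therefore applies to a neighborhood of $(q_0,0)$. Raising $p$ gives $(q_0,p)\in\mathcal S_0$ for all $p<0$, as claimed.

Next let $\mathcal R$ be the trap of states that cannot be steered into $\mathcal T$. Suppose it meets a certificate $\mathcal C$. Since $\mathcal R$ is invariant under raising $p$, a solution of the pushed system stays in $\mathcal R\cap\mathcal C$ forever. On $\mathcal R$, $p\le0$ implies $G\ge0$. By Lemma 5(2), $p$ cannot stay negative forever. By compactness, $\dot p\ge\epsilon/2$ on $\mathcal R\cap\mathcal C\cap\{|p|\le\delta\}$ for some $\delta>0$. Thus $p\ge\delta$ from some time on.

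From that time, with momentum $p_0$, the solution traces a positive curve defined for all $s\ge0$. Lemma 5 gives $c>0$ with $e^{-2\Lambda(r)}\ge ce^{-2\Lambda(s)}$ for $r\le s$. Let $\Pi$ be the work of the unpushed system along this curve. Applying (4) to the pushed system gives

$$\Pi(s)-\tfrac12p_0^2=\epsilon\int_0^se^{-2\Lambda}-\tfrac12p(s)^2e^{-2\Lambda(s)}\ge e^{-2\Lambda(s)}\big(\epsilon cs-\tfrac12p(s)^2\big).$$

Since $p$ is bounded, this is positive for large $s$. The stalling property then contradicts the invariance of $\mathcal R$ under raising $p$.

Thus $\mathcal S=\mathcal S_0=T\Omega\setminus\mathcal R$. This set is open and is preserved by lowering $p$. By Lemma 3, it contains all sufficiently negative momenta over each $q$. It therefore has the form $\{p<k(q)\}$ with $k>-\infty$.

**Case IV: $\sigma\equiv0$, and $\oint\beta\ne0$ on some closed horizontal curve.** Traverse that curve many times in either direction, add a small multiple of $Z$, and close up by Lemma 3. This gives closed positive curves with gains of both signs, so there is no nonzero monotone section.

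Accessibility forces $G\not\equiv0$, since otherwise $\{p=0\}$ is invariant. Orient $Z$ so that $G(q_0)>0$ for some $q_0$. By Lemma 4(2), we can move between any two configurations. At any configuration, we can also multiply $p$ by any integer power of a fixed $\rho>1$. Hence every state satisfies $x\rightsquigarrow(q_0,0)$.

Given $p'>0$, coast from $(q_0,0)$ until $p=\rho^{-j}p'$, and then multiply by $\rho^j$. Letting $j\to\infty$ gives $(q_0,0)\rightsquigarrow(q_0,p')$. Lemma 2 with $\mathcal O=\{p>0\}$ yields $\mathcal S_0=T\Omega$.

**Case V: $\sigma\equiv0$, and $\oint\beta=0$ on all closed horizontal curves.** Define $f=e^{-\int\beta}$, integrating horizontally from a base point. This function is smooth by the full-rank form of Chow's theorem. For $P=fp$, equation (3) becomes

$$\dot P=aP^2+fG,\qquad a=f^{-2}\,df(Z).\tag{7}$$

The gain of a closed positive curve is $\oint fa\,ds$, and such curves exist in every ball. So a monotone section directed along $Z$ exists exactly when $a\ge0$, and one directed along $-Z$ exactly when $a\le0$.

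By Lemma 4(2), any two states with equal $P$ are related by $\rightsquigarrow$. Call a level of $P$ *rising* if (7) is positive for some $q$, and *falling* if it is negative for some $q$. Both conditions are open. Every level satisfies at least one, since an invariant level would contradict accessibility. We can move upward through rising levels and downward through falling ones.

Lemma 2 applies to a neighborhood of any level that is both rising and falling. By connectedness, if $P_1\le P_2$ with $P_1$ rising and $P_2$ falling, then such a level can be reached from every level in $[P_1,P_2]$. All of these levels thus lie in $\mathcal S_0$.

If $a$ takes both signs, all levels with $|P|$ large are both rising and falling. Hence $\mathcal S_0=T\Omega$.

Otherwise, orient $Z$ so that $a\ge0$. Since $fZ$ is not virial, the falling levels form an interval $(-\ell,\ell)$ with $0<\ell\le\infty$. Since $-fZ$ is not virial, either $a\not\equiv0$ or $G>0$ somewhere. So all sufficiently negative levels are rising. It follows that $\{P<\ell\}\subseteq\mathcal S_0$, and these states can be steered into $\mathcal T$.

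On $\{P\ge\ell\}$ we have $\dot P\ge0$. These states cannot reach $\mathcal T$, and the pushed system shows that they lie in no certificate. Hence $\mathcal S=\mathcal S_0=\{p<\ell/f\}$.

**Formula (6).** If (6) holds, the stalling property puts a state with larger momentum in $\mathcal S$, and hence $(q,p)\in\mathcal S$. Conversely, if $(q,p)\in\mathcal S$ with $p>0$, then some $(q,p')$ with $p'>p$ can be steered into $\mathcal T$. Until its momentum first vanishes, this motion follows a positive curve on which $e^{-\Lambda}$ is bounded, by Lemma 5. By (4), $\Pi\to p'^2/2$ along this curve, which gives (6). ∎

By Lemma 5, the criterion has an equivalent form with explicit witnesses. Under the hypotheses of Theorem 1, a certificate exists exactly when both of the following hold:

- Some closed positive curve has negative gain, or $dV(Z)>0$ somewhere.
- Some closed positive curve has positive gain, or $dV(Z)<0$ somewhere.

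**Remark 1.** Given bracket generation, accessibility holds over every $q$ with $\sigma_q\ne0$. Take $\dot w$ as the input in (3). Bracketing the drift once with the input fields gives fields that project onto $\mathcal A$. Bracketing twice gives the coefficients of $\sigma$ times $\partial_p$.

### D. Unactuated Symmetries

Symmetry allows any number of unactuated directions and makes the test finite dimensional.

**Theorem 2.** *On a connected open set $\Omega$, suppose that $\mathcal U$ has a frame of Killing fields $X_1,\dots,X_d$ with $d\ge1$, that $\mathcal A$ is bracket generating, and that $\Sigma$ is accessible. If some nonzero constant combination $X$ of the $X_i$ has $dV(X)\le0$ on $\Omega$, then $\mathcal S=\emptyset$. Otherwise $\mathcal S=\mathcal S_0=T\Omega$.*

*Proof.* In the first case, pushing the closed loop of a certificate by $\epsilon X^\flat$ gives $\frac d{dt}\langle X,\dot q\rangle\ge\epsilon\|X\|^2$. This contradicts compactness.

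In the second case, put $P_i=\langle X_i,\dot q\rangle$ and $\Gamma_i=-dV(X_i)$, so that $\dot P=\Gamma(q)$. As in Section IV-A, the actuated velocity may be treated as an input. Fast horizontal motion joins any two configurations with arbitrarily small change in $P$. Every trap therefore has the form $\{P\in I\}$ with $I\subseteq\mathbb R^d$ closed.

Coasting briefly from $q$, returning, and repeating shows that $I+t\Gamma(q)\subseteq I$ for $t\ge0$. By hypothesis, $\Gamma(\Omega)$ lies in no closed half-space through the origin, so it generates $\mathbb R^d$ as a convex cone. The only nonempty trap is thus $T\Omega$, and Lemma 2 applies with $\mathcal O=T\Omega$. ∎

## V. Safety for All Time

We now drop the rank conditions and allow unbounded trajectories. For one unactuated direction and relative degree two on the boundary, the failure in Example 1 has an exact description.

**Definition 4.** A *Riccati field* is a bounded monotone section $X$ of $\mathcal U$ over $\Omega$ such that $P=\langle X,\dot c\rangle$ satisfies $\dot P\ge P^2$ almost everywhere along every geodesic $c$ in $\Omega$.

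For smooth $X$, this is the convex inequality $\frac12\mathcal L_Xg\ge X^\flat\otimes X^\flat$.

**Theorem 3.** *Let $\mathcal C_0=\{h_0\ge0\}$ be compact, and let $\Omega=\{h_0>0\}$. Suppose that $\mathcal U$ is spanned by a unit field $Z$ near $\mathcal C_0$, and that $dh_0|_{\mathcal A}\ne0$ on $\{h_0=0\}$. Then every state in $T\Omega$ starts a motion that remains in $\Omega$ for all $t\ge0$ if and only if there is no nonzero Riccati field. In particular, this property does not depend on $V$.*

*Proof.* Write $\bar G=\max_{\mathcal C_0}|G|$.

**A Riccati field prevents safety.** Let $fZ$ be a Riccati field, oriented so that $f(q_0)>0$. Along a geodesic with $P>0$, the quantity $1/P+t$ is nonincreasing. Traverse geodesic polygons with $p=e^\Lambda$, so that $dt=e^{-\Lambda}ds$, and pass to the limit as in Lemma 5. Every positive curve from $q_0$ then satisfies

$$\int e^{-\Lambda}\,ds\le\frac1{f(q_0)},\qquad e^{\Lambda}\ge c:=\frac{f(q_0)}{\sup f}.$$

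Hence $|\Pi|\le\bar G/(cf(q_0))$ on all these curves. For large initial momentum, (4) gives $pe^{-\Lambda}\ge1$ along every motion in $\Omega$ from $q_0$. The momentum stays at least $c$, and the duration $\int ds/p$ is at most $1/f(q_0)$.

**Construction of a Riccati field.** By the boundary hypothesis, there is a section $Y$ of $\mathcal A$ such that $Z+Y$ is tangent to $\partial\mathcal C_0$. Its integral curves in $\Omega$ are complete and positive, and have uniformly bounded $\Lambda'$. Define

$$\tau(q)=\sup_\gamma\int_\gamma e^{-\Lambda}\,ds\in(0,\infty],$$

over positive curves starting at $q$. The integral curves just found bound $\tau$ away from zero, so $f=1/\tau$ is bounded. Concatenation gives

$$\tau(\gamma(0))\ge\int_0^se^{-\Lambda}+e^{-\Lambda(s)}\tau(\gamma(s)).$$

Consider a geodesic on which $P=fp$ is positive at some time. This inequality says that $1/P+t$ is nonincreasing afterward, as long as $p>0$. Since $p\ge P/\sup f$, the momentum remains positive. Reversing geodesics handles $P<0$. Thus $fZ$ is a Riccati field.

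**Safety when there is no nonzero Riccati field.** By the previous step, $\tau\equiv\infty$ for both orientations of $Z$. It suffices to find $t_*>0$ such that every state starts a solution of (3) that stays in $\Omega$ for time $t_*$. Such solutions can be approximated by motions, and the construction can be repeated from each endpoint.

If $|p|\le1$, follow an integral curve of $Z+Y$. There $\dot p=\Lambda'p^2+G$ has bounded coefficients, which provides a uniform $t_*$.

If the initial momentum is $p_0>1$, follow a positive curve with

$$\int e^{-\Lambda}\,ds>p_0\int_0^{t_*}e^{\bar Gt}\,dt.$$

While $p\ge1$, equation (4) gives $pe^{-\Lambda}\le p_0e^{\bar Gt}$. Since $pe^{-\Lambda}$ is the time derivative of $\int_0^se^{-\Lambda}$, the end of the curve is not reached before time $t_*$. If $p$ falls to $1$ earlier, switch to the first strategy. The case $p_0<-1$ is symmetric. ∎

## VI. Application to the Satellite

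Consider a rigid body on $SO(3)$ with inertia tensor $J$, any smooth potential, and two independent body-fixed torques. Let $\nu$ be a unit normal to the plane of the torques. The unactuated direction is rotation about $\nu$, and $\mathcal A=\{\omega:\nu\cdot J\omega=0\}$. Every plane generates $\mathfrak{so}(3)$, so $\mathcal A$ is bracket generating.

Let $a_1,a_2$ be the eigenvalues of the quadratic form $J^{-1}$ restricted to $\nu^\perp$. By Euler's equation, $\sigma(\omega)$ is a nonzero constant multiple of

$$\nu\cdot(J\omega\times\omega)=(a_2-a_1)\,\pi_1\pi_2,$$

where $\pi_1,\pi_2$ are the coordinates of $J\omega$ in an oriented eigenbasis.

If $a_1\ne a_2$, then $\sigma$ is indefinite everywhere, and the system is accessible by Remark 1. Theorem 1(b) shows that every state over every connected open set of attitudes is certifiable. This includes each connected component of the set cut out by finitely many strict keep-in and keep-out cone constraints, on arbitrary body axes.

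The satellite of [2] has $J_1=J_2$, $\nu=e_3$ and $V=0$. There $Z$ is a Killing field, and hence a virial field. By Proposition 1, no CBF for that system has a nonempty compact safe set. The noncompactness of the safe set in [2] is therefore unavoidable.

The satellite does not exhibit a finite bound $k$, so we close with a system that does.

**Example 2.** Take a unit mass in $\{z>-1\}\subset\mathbb R^3$, actuated orthogonally to

$$X=(x-y,\ x+y,\ z+1).$$

Then $X^\flat\wedge dX^\flat\ne0$ and $\mathcal L_Xg=2g$. So $\mathcal A$ is bracket generating, $\sigma$ is positive definite, and Theorem 1 applies. Let $\Omega$ be bounded.

For $V=-z$, the field $X$ is virial and no state is certifiable. For $V=z$, case (c) holds, and the momentum $P=\langle X,\dot q\rangle$ obeys $\dot P=\|\dot q\|^2-(z+1)$. Every rest state can be steered into $\mathcal T$. No state with $P>\sup_\Omega\|X\|\sqrt{z+1}$ can. Hence $0<k<\infty$ throughout $\Omega$.

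## VII. Conclusion

For accessible systems with unbounded forces, a bracket-generating actuated distribution and one unactuated vector field, a momentum that cannot decrease is the only obstruction to a CBF with compact safe set. Under the same rank conditions, this remains true for several unactuated symmetries. For one unactuated direction and compact constraints of relative degree two on the boundary, a Riccati inequality decides whether all interior states can be kept safe forever.

The CBFs obtained here are not in closed form, and we give no estimate of the forces they need. A compact subset of $\mathcal S$ is covered by finitely many certificates, but we have not shown that one suffices. The case of several unactuated directions without symmetry is not settled by these results.

## References

[1] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

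[2] M. de Sa, P. Ong, and A. D. Ames, "From bundles to backstepping: Geometric control barrier functions for safety-critical control on manifolds," arXiv:2510.20202, 2025.

[3] A. Singletary, S. Kolathaya, and A. D. Ames, "Safety-critical kinematic control of robotic systems," arXiv:2009.09100, 2020.

[4] M. H. Cohen, R. K. Cosner, and A. D. Ames, "Constructive safety-critical control: Synthesizing control barrier functions for partially feedback linearizable systems," arXiv:2406.02709, 2024.

[5] M. de Sa and A. D. Ames, "Constructive safety-critical control for a class of underactuated systems: A hierarchical approach," arXiv:2610.10987, 2026.

[6] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422, 2026.

[7] P. Mestres, S. S. Mousavi, and A. D. Ames, "Dynamical properties of safety filters for linear systems and affine control barrier functions," arXiv:2603.17401, 2026.

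[8] F. Bullo and A. D. Lewis, *Geometric Control of Mechanical Systems*. Springer, 2005.

[9] J. Cortés and S. Martínez, "Configuration controllability of mechanical systems underactuated by one control," *SIAM J. Control Optim.*, 2003.

[10] J. Nightingale, R. Hind, and B. Goodwine, "A stopping algorithm for mechanical systems," *Workshop on the Algorithmic Foundations of Robotics*, 2008.

[11] A. Bressan and F. Rampazzo, "Moving constraints as stabilizing controls in classical mechanics," *Arch. Ration. Mech. Anal.*, 2010.

[12] A. Shiriaev, J. W. Perram, and C. Canudas-de-Wit, "Constructive tool for orbital stabilization of underactuated nonlinear systems: Virtual constraints approach," *IEEE Trans. Autom. Control*, 2005.

[13] A. Mohammadi, M. Maggiore, and L. Consolini, "On the Lagrangian structure of reduced dynamics under virtual holonomic constraints," *ESAIM Control Optim. Calc. Var.*, 2017.

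[14] S. Z. Németh, "Monotone vector fields," *Publ. Math. Debrecen*, 1999.

[15] R. Mañé, "Lagrangian flows: The dynamics of globally minimizing orbits," *Bol. Soc. Brasil. Mat.*, 1997.

[16] R. Tedrake, I. R. Manchester, M. Tobenkin, and J. W. Roberts, "LQR-trees: Feedback motion planning via sums-of-squares verification," *Int. J. Robot. Res.*, 2010.

[17] Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, "Backup control barrier functions: Formulation and comparative study," *IEEE Conf. Decision and Control*, 2021.

[18] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[19] A. S. Shiriaev, L. B. Freidovich, and S. V. Gusev, "Transverse linearization for controlled mechanical systems with several passive degrees of freedom," *IEEE Trans. Autom. Control*, 2010.

[20] J. Hauser and C. C. Chung, "Converse Lyapunov functions for exponentially stable periodic orbits," *Systems Control Lett.*, 1994.
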